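# THE TWO-ARMED BANDIT: MINIMAX RISK UP TO A BOUNDED TERM AND UNIQUENESS OF THE MINIMAX STRATEGY IN THE DIFFUSION LIMIT

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Two Bernoulli experiments, or arms, $E_1$ and $E_2$ have unknown success probabilities $\alpha$ and $\beta$. A strategy $\Delta$ assigns each of $N$ successive trials to one of the arms, using the earlier outcomes and possibly a chance mechanism. Its risk, or expected regret, is

$$R(\alpha,\beta,\Delta)=|\alpha-\beta|\,E(\text{number of trials on the worse arm}),\tag{1.1}$$

and the minimax risk is

$$M_N=\inf_\Delta\ \max_{0\le\alpha,\beta\le1}R(\alpha,\beta,\Delta).\tag{1.2}$$

This is also the minimax risk for arbitrary reward distributions on $[0,1]$, since a reward $x$ can be replaced by a success with probability $x$. We ask how large $M_N$ is and how the strategies that attain it behave.

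Vogel [12] showed that $M_N$ is of order $N^{1/2}$. Fabius and van Zwet [5] placed it asymptotically between $0.265N^{1/2}$ and $0.376N^{1/2}$, and Bather [2] raised the lower constant to about $0.305$. Fabius and van Zwet also characterized the Bayes strategies by a recurrence relation and found minimax-risk strategies for $N\le4$, after which the algebra became unmanageable. The problem is much simpler if $\alpha+\beta=1$ is known; see Kobzar and Kohn [6].

The unrestricted problem has mainly been approached through its normal analogue. There the arms are two Brownian motions with unit variance and unknown drifts, and one unit of observation time is divided between them. Let $c$ be the minimax risk of this Brownian problem, which is defined precisely in Section 2. Kolnogorov [7] obtained $c\approx0.637$ numerically. Adusumilli [1] characterized limiting Bayes risks for local parameters by a partial differential equation and computed minimax strategies numerically. This work leads one to expect $M_N\sim\frac12cN^{1/2}$. To our knowledge it has not been shown that the error of this approximation is bounded, or that the minimax requirement determines the strategy. We prove both.

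In Section 3 we show that

$$M_N=\tfrac12cN^{1/2}+O(1).\tag{1.3}$$

Thus the Brownian problem gives the minimax risk over the whole unit square to within a fixed number of successes, however large $N$ is.

In Section 4 we construct a least favorable distribution for the difference of the drifts and adapt the recurrence relation of [5] to it. In Section 5 we use these to prove that *the Brownian problem has exactly one minimax-risk strategy*, up to null sets. No symmetry, invariance or Markov property is required of its competitors. The strategy is nonrandomized and admissible, and it is a limit of rules that compare the difference of the two sample means with a threshold.

It follows that all Bernoulli strategies with maximum risk $M_N+o(N^{1/2})$ have the same scaling limit when $\alpha$ and $\beta$ are within $O(N^{-1/2})$ of $\frac12$. If two of them are run on the same outcomes, their numbers of trials on $E_1$ differ by $o(N)$ in probability, uniformly over the whole series of trials. Their common limiting risk function depends on the difference of the two arms only through its absolute value, and not on their common level. The exact solutions in [5] for $N\le4$ have the same property.

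We do not find $c$ or the thresholds in closed form, and we do not show that the remainder in (1.3) converges.

Several of our tools have precedents. Continuous-time strategies are described as by Walsh [13] and Mandelbaum [8]. Turning binomial into normal data by smoothing and preliminary estimation is familiar from the theory of asymptotic equivalence ([4], [9]). The statistic $W$ of Section 4 is that of Robbins and Siegmund [10], and the reduction by invariance is also used in [7]. The uniqueness proof combines the diffuse priors of Blyth [3] with maxima and minima of optimal solutions, in the spirit of Topkis [11]. Its last step is a limiting form of the strict monotonicity in Theorem 5 of [5].

Throughout, $C$ denotes a positive absolute constant that may change from line to line.

**2. Strategies in continuous time.** Let $X$ and $Y$ be independent Brownian motions on $[0,1]$ with unit variance and drifts

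$$\theta_1=u+g/2,\qquad\theta_2=u-g/2 .$$

We call $g$ the gap. Let $U$ be uniform on $(0,1)$ and independent of $(X,Y)$. The laws $P_{u,g}$ of $(U,X,Y)$ are mutually absolutely continuous, so "almost surely" is unambiguous. Let $\mathscr F(a,b)$ be generated by $U$, by $X$ on $[0,a]$, by $Y$ on $[0,b]$ and by the null sets.

A *strategy* is a process $m(t)$, $0\le t\le1$, with $m(0)=0$, such that $m(t)$ and $t-m(t)$ are nondecreasing and

$$\{m(a+b)>a\}\in\mathscr F(a,b)\qquad(a,b\ge0,\ a+b\le1).\tag{2.1}$$

At time $t$ the experimenter has observed $X$ up to $m(t)$ and $Y$ up to $t-m(t)$. By Blumenthal's zero-one law $\mathscr F(a,b)=\bigcap_{\eta>0}\mathscr F(a+\eta,b+\eta)$, so $>$ may be replaced by $\ge$ in (2.1). The risk is $|g|$ times the expected time spent on the worse arm:

$$R(u,g,m)=g^+-gE_{u,g}m(1),\qquad c=\inf_m\sup_{u,g}R(u,g,m).\tag{2.2}$$

Here $x^\pm=\max(0,\pm x)$. Risk functions are continuous. We have $c>0$ because $P_{0,1}$ and $P_{0,-1}$ are not mutually singular. Observing both arms equally until $|X-Y|=1$ and then keeping the leader has risk at most $1+|g|e^{-|g|}$, so $c\le2$.

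By (2.1), the supremum and the infimum of countably many strategies are strategies. By (2.2),

$$R(u,g,m\vee m')+R(u,g,m\wedge m')=R(u,g,m)+R(u,g,m').\tag{2.3}$$

We put the Bernoulli problem on the same scale. A trial takes time $1/N$, and the gap is $g=2N^{1/2}(\alpha-\beta)$. The *scaled risk* $2N^{-1/2}R(\alpha,\beta,\Delta)$ is then $|g|$ times the expected time on the worse arm. Its minimax value is $c_N=2N^{-1/2}M_N$.

Our approximation errors will grow with $|g|$. The first lemma removes this dependence.

LEMMA 1. *There are constants $K$ and $\eta_0>0$ with the following property. Let $v\ge c/2$ and $0<\eta\le\eta_0$. If some strategy in the Brownian problem has risk at most $v+\eta(1+|g|^{3/2})$ at all parameter points with $|g|\le\eta^{-2/3}$, then $c\le v+K\eta$. The same holds for the scaled risk and $c_N$ in the Bernoulli problem, provided $\eta\ge N^{-1/2}$.*

PROOF. Let $D_0$ be a large constant and $D_0\le D\le\eta^{-2/3}$. Put $\delta=D^{-7/4}$. In the Bernoulli case round $\delta$ up to a multiple of $1/N$, which at most doubles it.

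We precede the given strategy by a test. Observe both arms equally, and let $Z(s)$ be the difference after time $s$ on each. Thus $Z=X-Y$, or $2N^{-1/2}$ times the difference of the numbers of successes. If $|Z|$ reaches $D\delta/2$ by time $\delta$, use the leader from then on. Otherwise start the given strategy afresh and cut it off at the horizon.

Let $g>0$. In both problems $\exp\{\lambda(Z(s)-gs)-\lambda^2s\}$ is a supermartingale for every real $\lambda$. Hence the test selects the wrong arm with probability at most

$$\min(e^{-gD\delta/2},\,e^{-D^2\delta/16}).$$

If $g\ge D$, it selects no arm with probability at most $e^{-g^2\delta/16}$. Its observations contribute at most $g\delta$ to the risk, and by Wald's identity also at most $3D^{-3/4}$. For $g\ge D$ the total risk is therefore at most $3D^{-3/4}+2g\exp(-g^{1/4}/16)$. So, if $D_0$ is large enough, the risk of the modified strategy is at most

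$$c/4\quad\text{for }|g|\ge D,\qquad v+\eta(1+|g|^{3/2})+3|g|D^{-7/4}\quad\text{for }|g|<D .$$

Put $A=16/c$, and require also $18D_0^{-3/4}\le c/8$ and $A\eta_0D_0^{3/2}<1$. Choose $D\ge D_0$ at random, with

$$P(D\le x)=\min(1,A\eta x^{3/2})\qquad(x\ge D_0).$$

For $|g|\ge(A\eta)^{-2/3}$ the risk is at most $c/4$. For $D_0\le|g|<(A\eta)^{-2/3}$ it is at most

$$v-\tfrac14cA\eta|g|^{3/2}+2\eta|g|^{3/2}+18A\eta|g|^{3/4}\le v .$$

For $|g|<D_0$ it is at most $v+K\eta$, because $ED^{-7/4}\le7A\eta$. ∎

Let $\mathscr R$ be the set of those risk functions in the Brownian problem that depend on $g$ only. It is convex and closed under the reflection $g\mapsto-g$. Let $\nu_\varepsilon$ be the normal distribution with mean $0$ and variance $1/\varepsilon$.

LEMMA 2. *For every strategy $m$ and $0<\varepsilon<1$ there is an $r\in\mathscr R$ with*

$$r(g)\le\tfrac12\varepsilon|g|+\int R(u,g,m)\,\nu_\varepsilon(du).\tag{2.4}$$

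PROOF. Observe each arm for time $\varepsilon/2$ and put $\hat u=(X(\varepsilon/2)+Y(\varepsilon/2))/\varepsilon$. Subtract the drift $\hat u$ from the later increments of both arms, and apply $m$ to these until the horizon. The law of $u-\hat u$ is $\nu_\varepsilon$ for all $(u,g)$. ∎

In the Bernoulli problem let $\xi_i$ be the outcome of the $i$th use of $E_1$, defined for all $i\le N$ whether or not it is observed. Put $X_N(j/N)=N^{-1/2}\sum_{i\le j}(2\xi_i-1)$, and define $Y_N$ in the same way from $E_2$. For a strategy $\Delta_N$, let $Nm_N(j/N)$ be the number of uses of $E_1$ in the first $j$ trials. Interpolate all three processes linearly. We associate with $(u,g)$ the parameter point

$$\alpha_N=\tfrac12+\tfrac12\theta_1N^{-1/2},\qquad\beta_N=\tfrac12+\tfrac12\theta_2N^{-1/2}.\tag{2.5}$$

LEMMA 3. *Consider a sequence $(X,Y,m_k)$ of Brownian strategies under $P_{0,0}$, or a sequence $(X_N,Y_N,m_N)$ with $N\to\infty$ under $\alpha=\beta=\frac12$. Every subsequence has a further subsequence that converges in law in $C[0,1]^3$ to some $(X,Y,\tilde m)$. There is a strategy $m$ such that, for each $t$, $m(t)$ and $\tilde m(t)$ have the same conditional law given $(X,Y)$. Along the subsequence, the risks at $(u,g)$, or the scaled risks at* (2.5), *converge to $R(u,g,m)$.*

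PROOF. Tightness follows from Donsker's theorem and the Lipschitz property of strategies. Let $F_t$ be the conditional distribution function of $\tilde m(t)$ given $(X,Y)$, taken from a regular conditional law of the whole path. Put

$$m(t)=\inf\{x:F_t(x)\ge U\}.$$

For $s<t$ the inequalities $\tilde m(s)\le\tilde m(t)\le\tilde m(s)+t-s$ pass to the quantiles.

To check (2.1), let $t=a+b$, and let $a'\in(a,a+\eta)$ not be an atom of $\tilde m(t)$. Before the limit, the event $\{m_k(t)\le a'\}$ and the data up to $(a+\eta,b+\eta)$ are jointly independent of the later increments, apart from one trial per arm in the Bernoulli case. This independence passes to the limit. Hence $F_t(a')$ is $\mathscr F(a+\eta,b+\eta)$-measurable. Letting $a'\downarrow a$ and $\eta\downarrow0$, we get $\{m(t)>a\}=\{F_t(a)<U\}\in\mathscr F(a,b)$.

The likelihood ratios converge, jointly with the three processes, to $\exp\{\theta_1X(1)+\theta_2Y(1)-\frac12(\theta_1^2+\theta_2^2)\}$. This limit has mean one, so they are uniformly integrable. Convergence of the risks now follows from (2.2). ∎

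In particular, the Brownian problem has a minimax-risk strategy.

**3. The minimax risk.**

THEOREM 1. *There is a constant $C$ such that $|M_N-\frac12cN^{1/2}|\le C$ for all $N$.*

We shall let each of the two experimenters simulate the data of the other. The harder direction is to make normal observations from Bernoulli trials. Put

$$J=[1/4000,\ 3999/4000],\qquad\vartheta(p)=\arcsin(2p-1).$$

The next lemma gives a conversion that is exact at a guessed value $p_0$.

LEMMA 4. *There are constants $h_0$ and $C_1\ge3$ with the following property. For every integer $h\ge h_0$ and every $p_0\in J$ there is a randomized function $\Lambda$ on $\{0,\dots,h\}$ such that, if $S$ is binomial $(h,p)$ with $p\in J$, the Kullback–Leibler divergence of the law of $\Lambda(S)$ from $N(h^{1/2}\vartheta(p),1)$ is at most*

$$C_1\omega^2y^2e^{C_1y^2},\qquad\text{where}\quad\omega=\frac{|p_0-\frac12|}{h^{1/2}}+\frac1h,\quad y=h^{1/2}|p-p_0|.\tag{3.1}$$

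PROOF. Let $\sigma^2=hp_0(1-p_0)$, and let $V$ be independent of $S$ with the triangular density on $[-1,1]$. Let $f_p$ be the density of $x=(S+V-hp_0)/\sigma$. It is obtained by linear interpolation of the binomial probabilities. Write $\varphi$ for the standard normal density and $I=[-\log h,\log h]$.

At lattice points in or next to $I$, Stirling's formula gives

$$f_{p_0}(x)=\varphi(x)\exp\Big\{\frac{(1-2p_0)(x^3-3x)}{6\sigma}+O\Big(\frac{1+x^4}{h}\Big)\Big\}.$$

Interpolation adds a relative error $O((1+x^2)/h)$. Hence, for a suitable constant $C_0\ge1$ and large $h$, the function

$$k(x)=\varphi(x)\{1-C_0\omega(1+x^4)\}1_I(x)$$

satisfies $0\le k\le f_{p_0}$. Since $\omega e^{|x|}\ge1$ outside $I$, we have on the whole line

$$\omega\varphi\le\varphi-k\le C\omega e^{|x|}\varphi.\tag{3.2}$$

Keep $x$ with probability $k(x)/f_{p_0}(x)$. Otherwise replace it by a draw from the density proportional to $\varphi-k$. Finally add $h^{1/2}\vartheta(p_0)$. This defines $\Lambda$. Before the final addition the density is

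$$q=kL+\lambda(\varphi-k),\qquad L=f_p/f_{p_0},$$

where the constant $\lambda$ is fixed by $\int q=1$. We must compare $q$ with $\varphi\ell$, where

$$\ell(x)=e^{sx-s^2/2},\qquad s=h^{1/2}(\vartheta(p)-\vartheta(p_0))=O(y).$$

Suppose first that $y^2>\log h$. By (3.2), $q\le Ch^{1/2}$, and $q$ has second moment at most $C\log^2h$. The divergence is therefore at most $C(\log^2h+y^2)$. Since $\omega\ge1/h$, this is below (3.1) if $C_1$ is large.

Now let $y^2\le\log h$. Let $\psi=O(yh^{-1/2})$ be the difference of the log odds of $p$ and $p_0$. Then

$$L(x)=e^{\psi\sigma x}\,E_{p_0}(e^{-\psi V}\mid x)\big/E_{p_0}e^{\psi(S-hp_0)} .$$

Taylor expansion gives

$$\psi\sigma=s+O(\omega(y^2+y^3)),\qquad\log E_{p_0}e^{\psi(S-hp_0)}=\tfrac12\psi^2\sigma^2+O(\omega(y^3+y^4)).$$

Given $S+V=j+e$ with $j$ an integer and $0\le e<1$, the variable $V$ equals $e$ or $e-1$, with weights proportional to $(1-e)P(S=j)$ and $eP(S=j+1)$. Therefore $E_{p_0}(V\mid x)=O((1+|x|)h^{-1/2})$ on $I$, and

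$$E_{p_0}(e^{-\psi V}\mid x)=1+O\big((y(1+|x|)+y^2)/h\big).$$

Together these estimates yield

$$|L-\ell|\le C\omega y(1+y^3)(1+|x|)\,\ell\qquad\text{on }I.\tag{3.3}$$

Now write

$$q-\varphi\ell=k(L-\ell)+(\varphi-k)(1-\ell)+(\varphi-k)(\lambda-1),$$

and note that $|1-\ell|\le Cy(|x|+y)(1+\ell)$. The left side has integral zero, so (3.2) and (3.3) give $|\lambda-1|\le Cye^{Cy^2}$. The same bounds then give

$$\int\frac{(q-\varphi\ell)^2}{\varphi\ell}\le C\omega^2y^2e^{Cy^2}.$$

This integral is an upper bound for the divergence. ∎

PROOF OF THEOREM 1. We have to show that $|c_N-c|\le CN^{-1/2}$, and we may take $N$ large.

*Upper bound.* Assume at first that $\alpha,\beta\in J$ and $|g|\le N^{1/3}$. Put $\mu^2=(\alpha-\frac12)^2+(\beta-\frac12)^2$ and

$$h(t)=C_1^{-1}\min(t,\,N^{5/8}t^{-1/8}),\qquad t_0=\lceil N^{1/2}\rceil,\qquad t_{j+1}=t_j+\lfloor h(t_j)\rfloor .$$

Let $a_j=(t_j-t_0)/N$, and stop at the first $j$ with $a_j\ge1$. The $j$th block of an arm consists of its trials $t_j+1,\dots,t_{j+1}$. Its length $h_j$ is at least $N^{1/2}/C$.

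Apply Lemma 4 to the number of successes in each block. For $p_0$ take the success frequency in the first $t_j$ trials of the same arm, moved to the nearest point of $J$. Multiply the result by $(h_j/N)^{1/2}$, use it as the increment of a process over $[a_j,a_{j+1}]$, and fill in independent Brownian bridges. In this way the two arms produce a pair of processes on $[0,1]$ with law $\tilde P$. Let $P$ be the Brownian law with drifts $N^{1/2}\vartheta(\alpha)$ and $N^{1/2}\vartheta(\beta)$.

In block $j$, Hoeffding's inequality gives $y=(h_j/t_j)^{1/2}Z$ with $\Pr(Z>x)\le2e^{-2x^2}$. Also $C_1h_j/t_j\le1$ and $\omega^2\le C\{\mu^2/h_j+(1+y^2)/h_j^2\}$. The expectation of (3.1) is therefore at most $C(\mu^2+N^{-1/2})/t_j$. Moreover

$$\sum_j\frac1{t_j}\le C\sum_{t=t_0}^{2N}\frac1{t\,h(t)}\le CN^{-1/2}.$$

By the chain rule and convexity, the divergence $\kappa$ of $\tilde P$ from $P$ satisfies

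$$\kappa\le C(\mu^2N^{-1/2}+N^{-1}).\tag{3.4}$$

Let $\hat g$ be the absolute gap under $P$. Since $\vartheta'(p)\ge2+4(p-\frac12)^2$ and $\vartheta'$ is bounded on $J$,

$$(1+\mu^2/3)|g|\le\hat g\le C|g|.\tag{3.5}$$

Take a Brownian strategy $m$ with maximum risk at most $c+N^{-1/2}$, and evaluate it on the simulated processes. The Bernoulli experimenter first makes $t_0$ trials on each arm. When he has used $i$ blocks of $E_1$ and $j$ blocks of $E_2$, he takes the next block of $E_1$ if $m(a_i+a_j)>a_i$, and the next block of $E_2$ otherwise. By (2.1) he has the data needed for this decision. He stops after $N$ trials.

Let $T$ be the time that $m$ spends on the worse arm. The last block used on that arm starts at some $t_j\le t_0+NT$, and $t+h(t)$ is increasing. So the fraction of trials on the worse arm is at most

$$T'=\min(1,\ T+3N^{-1/2}T^{-1/8}).$$

To bound $ET^{-1/8}$, let $\delta\le\min(\frac12,\hat g^{-2})$. Let $P'$ be obtained from $P$ by raising the drift of the worse arm until it exceeds the other by $\delta^{-1/2}$. The bound on the risk of $m$ gives $P'(T\le\delta)\le6\delta^{1/2}$. The event $\{T\le\delta\}$ involves the altered arm only up to time $\delta$. By the Cauchy–Schwarz inequality,

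$$P(T\le\delta)^2\le e^{(\hat g+\delta^{-1/2})^2\delta}P'(T\le\delta)\le6e^4\delta^{1/2}.$$

Thus $ET^{-1/8}\le C(1+\hat g^{1/4})$, and

$$\hat g\,ET'\le c+CN^{-1/2}(1+|g|^{3/2})\le C.\tag{3.6}$$

The $L^2$ distance between the square roots of the densities of $\tilde P$ and $P$ is at most $\kappa^{1/2}$. Since $0\le T'\le1$, it follows that $(\tilde ET')^{1/2}\le(ET')^{1/2}+\kappa^{1/2}$. From (3.4) and (3.6) we obtain

$$\begin{aligned}\hat g\,\tilde ET'&\le c+C\mu\hat g^{1/2}N^{-1/4}+CN^{-1/2}(1+|g|^{3/2})\\&\le c(1+\mu^2/6)+CN^{-1/2}(1+|g|^{3/2}).\end{aligned}$$

By (3.5), the scaled risk is at most

$$c\,\frac{1+\mu^2/6}{1+\mu^2/3}+CN^{-1/2}(1+|g|^{3/2}).\tag{3.7}$$

We now remove the assumption $\alpha,\beta\in J$. Begin with $t_0$ extra trials on $E_1$. If their success frequency lies in $[\frac14,\frac34]$, use the strategy above. Otherwise use it after replacing each outcome, with probability $1/2000$, by the toss of a fair coin. The replacement moves both success probabilities into $J$ and multiplies $g$ and $\mu$ by $1999/2000$.

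Outside an event of probability at most $2\exp(-N^{1/2}/32)$, the first alternative is chosen only if $|\alpha-\frac12|\le\frac38$, and the second only if $|\alpha-\frac12|\ge\frac18$. In the first case $\alpha,\beta\in J$, because $|g|\le N^{1/3}$. In the second case the new value of $\mu^2$ exceeds $1/256$. The fraction in (3.7) is then below $1999/2000$, which makes up for the reduction of the gap.

So the scaled risk is at most $c+CN^{-1/2}(1+|g|^{3/2})$ whenever $|g|\le N^{1/3}$. Lemma 1 gives $c_N\le c+CN^{-1/2}$.

*Lower bound.* A Brownian experimenter can make a Bernoulli trial by observing an arm until it has moved by $\pm N^{-1/2}$, and calling an upward move a success. (For this description, continue $X$ and $Y$ beyond time 1.) Let the drift be $\theta$ and put $x=\theta N^{-1/2}$. The success probability is $\frac12(1+\tanh x)$. The duration has mean $\tanh x/(Nx)$, which lies between $(1-x^2/3)/N$ and $1/N$. It is stochastically largest at $\theta=0$, so its second moment is at most $5/(3N^2)$.

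Run a Bernoulli minimax-risk strategy on such trials. Stop at time 1, or use the first arm for the remaining time if the $N$ trials end earlier. Put $\bar\theta=\max(|\theta_1|,|\theta_2|)$. Subtracting the conditional means from the durations shows that the expected remaining time is at most $\bar\theta^2/(3N)+(5/(3N))^{1/2}$.

The two success probabilities differ by at least $\frac12|g|N^{-1/2}/\cosh^2(\bar\theta N^{-1/2})$. By Wald's identity the trials contribute at most $c_N\cosh^2(\bar\theta N^{-1/2})$ to the risk. The $c_N$ are bounded by the first part of the proof, and for $\bar\theta^2>N$ we may use the trivial bound $|g|$. So the risk is at most

$$c_N+C(1+|g|)(\bar\theta^2/N+N^{-1/2}).$$

Lemma 2 with $\varepsilon=N^{-1/2}$ now gives a strategy whose risk is at most $c_N+C(1+|g|)(N^{-1/2}+g^2/N)$ for all $u$. For $|g|\le N^{1/3}$ this is at most $c_N+CN^{-1/2}(1+|g|^{3/2})$. Lemma 1 yields $c\le\max(c_N,c/2)+CN^{-1/2}$. For large $N$ this means $c\le c_N+CN^{-1/2}$. ∎

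**4. Bayes strategies.** We return to the Brownian problem and first construct a least favorable distribution for the gap.

LEMMA 5. *There is a symmetric probability distribution $\pi$ with $\int|g|\,\pi(dg)<\infty$ such that $\int r\,d\pi\ge c$ for all $r\in\mathscr R$.*

PROOF. Let $\eta$ be small. By Lemma 1, no $r\in\mathscr R$ satisfies $r(g)-\eta(1+|g|^{3/2})<c-2K\eta$ throughout the interval $|g|\le\eta^{-2/3}$. The separation theorem gives a probability distribution $\pi_\eta$ on this interval with

$$\int r\,d\pi_\eta\ge c-2K\eta+\eta\int|g|^{3/2}\,\pi_\eta(dg)\qquad(r\in\mathscr R).$$

By Lemma 2 the infimum of the left side is at most $c$. Hence $\int|g|^{3/2}\pi_\eta(dg)\le2K$. Since each $r$ is continuous and $0\le r\le|g|$, any weak limit point of $\pi_\eta$ as $\eta\to0$ satisfies the required inequality. Average it with its reflection. ∎

Since $c>0$, $\pi$ is not concentrated at $0$. Let $\rho_\varepsilon(m)$ be the average risk of $m$ against the prior $\nu_\varepsilon\times\pi$, and put $B=\int|g|\,\pi(dg)$. Lemmas 2 and 5 give

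$$\rho_\varepsilon(m)\ge c-B\varepsilon\qquad\text{for every strategy }m.\tag{4.1}$$

For real $v$, let $m^{(v)}$ be the strategy $m$ applied to the data with the drift $v$ subtracted from both arms. Then $R(u,g,m^{(v)})=R(u-v,g,m)$. Call $m$ *invariant* if $m^{(v)}=m$ almost surely for each $v$. The risk function of an invariant strategy belongs to $\mathscr R$.

For $z=(a,b)\ne0$ put

$$\bar Z=\frac{X(a)+Y(b)}{a+b},\qquad\tau(z)=\frac{ab}{a+b},\qquad W(z)=X(a)-a\bar Z .$$

For $a,b>0$ we have $W=\tau\,(X(a)/a-Y(b)/b)$. On the axes, including $z=0$, $\tau=W=0$.

Let $\mathscr I(z)$ be generated by $U$, the null sets and the residuals $X(s)-s\bar Z$ for $s\le a$ and $Y(s)-s\bar Z$ for $s\le b$. These $\sigma$-fields increase with $z$. Under $P_{0,0}$, computing covariances shows that $\bar Z$ is independent of $\mathscr I(z)$. It also shows that, for $z'\ge z$, the increment $W(z')-W(z)$ is $N(0,\tau(z')-\tau(z))$ and independent of $\mathscr I(z)$.

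The independence of $\bar Z$ has two consequences. By Fubini's theorem, an event of $\mathscr F(z)$ that is almost surely unchanged by each common shift of the drifts belongs to $\mathscr I(z)$. And by integrating out $\bar Z$, the density of $P_{u,g}$ with respect to $P_{0,0}$ on $\mathscr I(z)$ is $\exp(gW-g^2\tau/2)$. Define

$$G_\pm(z,w)=\int g^\pm e^{gw-g^2\tau(z)/2}\,\pi(dg),\qquad G=G_+-G_- .$$

On the axes only $w=0$ is needed. Off the axes $G$ increases strictly in $w$ from $-\infty$ to $\infty$, and

$$G_\pm(z,w)\le Be^{w^2/(2\tau(z))}.\tag{4.2}$$

Let $1/\delta$ be an integer. A *grid strategy* moves from each point $z$ that it visits to $z+\delta e_1$ or $z+\delta e_2$, by an $\mathscr I(z)$-measurable choice. Here $e_1,e_2$ are the unit vectors. Its risk function $r$ lies in $\mathscr R$, and

$$\int r\,d\pi=\tfrac12B-\delta\,E_{0,0}{\sum}'G(z,W(z)),\tag{4.3}$$

where the sum is over the visited points at which the first arm is chosen. Let $c^\delta$ be the least value of (4.3). By Lemma 5, $c^\delta\ge c$.

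Every invariant strategy $m$ can be rounded to a grid strategy $m_\delta$ by

$$m_\delta(t+\delta)=\delta\lceil m(t)/\delta\rceil\qquad(t=0,\delta,\dots,1-\delta).\tag{4.4}$$

Indeed, at a visited point $(a,b)$ this rule chooses the first arm exactly when $m(a+b)>a$. Since $|m_\delta(1)-m(1)|\le\delta$, rounding changes $\int r\,d\pi$ by at most $B\delta$.

We minimize (4.3) by backward induction. Put

$$T_iF(z,w)=EF(z+\delta e_i,\,w+\zeta),\qquad\zeta\sim N(0,\tau(z+\delta e_i)-\tau(z)).$$

The two operators commute and leave $G_\pm$ unchanged. Let $V=0$ on $a+b=1$, and elsewhere let

$$V=\max(\delta G+T_1V,\ T_2V),\qquad\gamma=G+(T_1V-T_2V)/\delta .$$

Then

$$V=T_2V+\delta\gamma^+=\delta G+T_1V+\delta\gamma^-.\tag{4.5}$$

Summing along the path of a grid strategy gives

$$\int r\,d\pi-c^\delta=\delta\,E_{0,0}\Big\{{\sum}'\gamma^-(z,W(z))+{\sum}''\gamma^+(z,W(z))\Big\},\tag{4.6}$$

where $\sum''$ is over the visited points at which the second arm is chosen. The next lemma is the counterpart of Theorems 2 and 5 of [5].

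LEMMA 6. *At grid points off the axes, $\gamma=G$ if $a+b=1-\delta$, and*

$$\gamma=T_1\gamma^+-T_2\gamma^-\qquad\text{if }a+b<1-\delta.\tag{4.7}$$

*Moreover $\gamma^\pm\le G_\pm$, and $\gamma$ increases continuously and strictly in $w$ from $-\infty$ to $\infty$.*

PROOF. Apply $T_1$ to the first expression for $V$ in (4.5) and $T_2$ to the second, and subtract. This gives (4.7). The other assertions hold for $G$ and are preserved by (4.7). ∎

Thus there is an optimal grid strategy, say $m^\delta$, that is a threshold rule. At a point $(a,b)$ off the axes it chooses the first arm exactly when $X(a)/a-Y(b)/b$ exceeds a number depending only on $a$, $b$ and $\delta$.

**5. Minimax-risk strategies.** Let $\mathscr B$ be the class of all strategies $m$ with

$$\int R(u,g,m)\,\pi(dg)\le c\qquad\text{for every }u.$$

It contains every minimax-risk strategy and is closed under the shifts $m\mapsto m^{(v)}$.

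THEOREM 2. *Any two members of $\mathscr B$ are almost surely equal on $[0,1]$. In particular, the Brownian problem has exactly one minimax-risk strategy $m^*$, up to null sets.*

PROOF. Let $\overline m$ and $\underline m$ be the essential supremum and infimum of $\mathscr B$. By considering rational $t$, we find a sequence $m_1,m_2,\dots$ in $\mathscr B$ of which they are the supremum and the infimum. So they are strategies. They are invariant because $\mathscr B$ is closed under shifts. Let $\overline r,\underline r\in\mathscr R$ be their risk functions. We show in three steps that $\overline m=\underline m$.

(a) *We have $\int\overline r\,d\pi=\int\underline r\,d\pi=c$.*

Put $e(m)=\rho_\varepsilon(m)-c+B\varepsilon$. By (4.1), $e\ge0$, and hence by (2.3), $e(m\vee m')\le e(m)+e(m')$. On $\mathscr B$ we have $e\le B\varepsilon$.

Fix $l$ and put $f=m_1\vee\dots\vee m_l$. Let $F$ be the maximum of the $f^{(j)}$ over the integers $j$ with $|j|\le k=\lceil\varepsilon^{-3/4}\rceil$. Then $e(F)\le(2k+1)lB\varepsilon$, so $\rho_\varepsilon(F)\to c$ as $\varepsilon\to0$.

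For $j\le u<j+1$ and $|j|\le k$,

$$0\le E_{u,g}\{\overline m(1)-F(1)\}\le E_{u-j,g}\{\overline m(1)-f(1)\}.$$

Under $\nu_\varepsilon$ the probability that $|u|>k$ tends to zero, and the fractional part of $u$ tends in total variation to the uniform law. Since $\rho_\varepsilon(\overline m)=\int\overline r\,d\pi$, we obtain

$$\Big|\int\overline r\,d\pi-c\Big|\le\int_0^1\!\!\int|g|\,E_{u,g}\{\overline m(1)-f(1)\}\,\pi(dg)\,du .$$

The right side tends to zero as $l\to\infty$. The proof for $\underline m$ is the same, with minima.

(b) *We have $\overline m(1)=\underline m(1)$ almost surely.*

Put $H(g)=E_{0,g}\{\overline m(1)-\underline m(1)\}\ge0$, so that $\underline r-\overline r=gH$. Observe each arm for a short time $s$. Then start $\overline m$ afresh if $X(s)>Y(s)$, and $\underline m$ otherwise, cutting off at the horizon. The risk function of this strategy lies in $\mathscr R$ and is at most

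$$|g|s+\tfrac12(\overline r+\underline r)(g)-\big\{\Phi(g(s/2)^{1/2})-\tfrac12\big\}\,gH(g),$$

where $\Phi$ is the standard normal distribution function. By Lemma 5 and (a),

$$\int\big\{\Phi(g(s/2)^{1/2})-\tfrac12\big\}\,gH(g)\,\pi(dg)\le Bs .$$

The integrand is nonnegative. Divide by $s^{1/2}$ and let $s\to0$. Fatou's lemma gives $\int g^2H(g)\,\pi(dg)=0$. Hence $H(g)=0$ for some $g$, and (b) follows by absolute continuity.

(c) *The two paths coincide.*

Suppose they do not. By continuity there are a closed rectangle $Q_0$ in the open triangle $\{a,b>0,\ a+b<1\}$ and an event $A$ of positive probability on which

$$\underline m(a+b)<a<\overline m(a+b)\qquad\text{for all }(a,b)\in Q_0 .$$

Let $f(t)$ be $(t-b_0)^+$ or $\min(t,a_0)$, where $a_0$ and $b_0$ are multiples of $\delta$. The strategy $(\underline m\vee f)\wedge\overline m$ is invariant, and by (b) it has risk function $\overline r$. On $A$ it crosses $Q_0$ along the line $b=b_0$ or $a=a_0$. By (a), its rounded version (4.4) makes the left side of (4.6) at most $B\delta$.

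Let $Q$ be a closed rectangle in the interior of $Q_0$, and let $\delta$ be small. Each grid row and each grid column of $Q$ is traversed on $A$ by one of these rounded strategies. Summing (4.6) over the rows and columns gives

$$\delta^2\sum_{z\in Q}E_{0,0}\{|\gamma(z,W(z))|;\,A\}\le2B\delta.\tag{5.1}$$

The field $W$ is continuous on $Q_0$, and $W(z)$ has no atoms. So we can choose $w_0<w_1$ and a small rectangle $Q$ such that both $A\cap\{W<w_0\text{ on }Q\}$ and $A\cap\{W>w_1\text{ on }Q\}$ have positive probability. As $\gamma$ increases in $w$, (5.1) implies

$$\delta^2\sum_{z\in Q}\{\gamma^-(z,w_0)+\gamma^+(z,w_1)\}\to0\qquad(\delta\to0).\tag{5.2}$$

Extend $\gamma$ so that it is constant in $z$ on each grid cell. By Lemma 6 and (4.2), $\gamma^+$ and $\gamma^-$ are locally bounded, uniformly in $\delta$. Along a subsequence they have local weak-star limits $\Gamma_+,\Gamma_-\ge0$. By (5.2) and monotonicity,

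$$\Gamma_-=0\ \text{ on }Q\times(w_0,\infty),\qquad\Gamma_+=0\ \text{ on }Q\times(-\infty,w_1).\tag{5.3}$$

Write (4.7) as $(T_1-1)\gamma^+=(T_2-1)\gamma^-$. Multiply by $\delta\chi$, where $\chi$ is a $C^4$ function with compact support in the interior of $Q\times\mathbb R$. Sum over $z$, integrate over $w$, and move the operators onto $\chi$. The kernels have variance $O(\delta)$, so by (4.2) their tails are negligible. In the limit, with subscripts denoting derivatives,

$$\int\Gamma_+(-\chi_a+\tfrac12\tau_a\chi_{ww})=\int\Gamma_-(-\chi_b+\tfrac12\tau_b\chi_{ww}).\tag{5.4}$$

Take $\chi=\phi(w)\{(\psi(z)-w)^+\}^n$. Here $\phi$ is smooth, has support in $(w_0,\infty)$ and equals 1 on $[w_1,\infty)$. The function $\psi$ is smooth and is below $w_0$ outside a compact subset of the interior of $Q$. By (5.3), the right side of (5.4) vanishes, and only the region $w_1<w<\psi(z)$ contributes to the left side. In that region

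$$-\chi_a+\tfrac12\tau_a\chi_{ww}=n(\psi-w)^{n-2}\{\tfrac12(n-1)\tau_a-\psi_a(\psi-w)\}.$$

This is positive for large $n$, because $\tau_a=b^2/(a+b)^2$ is bounded away from zero on $Q$. So $\Gamma_+=0$ almost everywhere in the region. We may make $\psi$ arbitrarily large on any compact subset of the interior of $Q$. Hence $\Gamma_+=0$ almost everywhere on $Q\times\mathbb R$. By monotonicity, along the subsequence,

$$\delta^2\sum_{z\in Q}\gamma^+(z,w')\to0\qquad\text{for every }w'.\tag{5.5}$$

This says that choosing the second arm in $Q$ costs nothing, however strong the evidence against it. To see that this is impossible, note that

$$(1-a-b)G\le V\le(1-a-b)G_+ .$$

Let $Q$ have height $2\eta$, and put $j=\lfloor\eta/\delta\rfloor$. For $z$ in the lower half of $Q$, (4.5) gives

$$\delta\sum_{i<j}T_2^i\gamma^+(z,w)=(V-T_2^jV)(z,w)\ge j\delta\,G_+(z,w)-G_-(z,w).$$

Fix $w$ so large that the right side is at least 1 for all such $z$ and all small $\delta$. Put $z_i=z+i\delta e_2$. The kernel of $T_2^i$ has variance $\tau(z_i)-\tau(z)$, which is at most a fixed fraction, less than one, of $\tau(z_i)$. By (4.2) we can therefore choose $w'$, independent of $z$, $i$ and $\delta$, so that arguments above $w'$ contribute at most $\frac12$ to $T_2^i\gamma^+(z,w)$. By monotonicity,

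$$\delta\sum_{i<j}\gamma^+(z_i,w')\ge\tfrac12 .$$

Summing over one such $z$ in each column of $Q$ contradicts (5.5). ∎

COROLLARY 1. *The strategy $m^*$ is nonrandomized, invariant, symmetric in the two arms and admissible. Its risk is a function $r^*(|g|)$ of $|g|$ alone. As $\delta\to0$, the threshold rules $m^\delta$ converge to $m^*$ in probability, uniformly on $[0,1]$.*

PROOF. The minimax property is preserved by rotating $U$ modulo 1, by shifting the drifts, by interchanging the arms, and by passing to a strategy whose risk is nowhere larger. Theorem 2 therefore gives the first two sentences.

Rounding $m^*$ shows that $c^\delta\le c+B\delta$. The risk of $m^\delta$ does not depend on $u$, so any strategy that Lemma 3 produces from the $m^\delta$ belongs to $\mathscr B$ and equals $m^*$. As $m^*$ is nonrandomized, the limit $\tilde m$ in that lemma equals $m^*(X,Y)$. Thus $(X,Y,m^\delta)$ converges in law to $(X,Y,m^*)$. Because $m^*$ is a function of $(X,Y)$, this implies convergence in probability. ∎

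We can now describe the minimax-risk strategies of the Bernoulli problem for large $N$.

THEOREM 3. *Let $\Delta_N$ be any strategies with maximum risk $M_N+o(N^{1/2})$. Fix $(u,g)$, and let $(\alpha_N,\beta_N)$ be given by* (2.5). *Under these success probabilities, $(X_N,Y_N,m_N)$ converges in law to $(X,Y,m^*)$ under $P_{u,g}$, and*

$$N^{-1/2}R(\alpha_N,\beta_N,\Delta_N)\to\tfrac12r^*(|g|).\tag{5.6}$$

*If $\Delta_N'$ is a second such sequence, run on the same outcomes of the two arms, then $\max_t|m_N(t)-m_N'(t)|\to0$ in probability.*

PROOF. By Theorem 1, any strategy that Lemma 3 produces from the $\Delta_N$ has risk at most $c$ everywhere. By Theorem 2 it is $m^*$, and so $\tilde m=m^*(X,Y)$ as in the last proof. All subsequential limits agree. This proves (5.6), and also the convergence in law for $u=g=0$. The joint convergence and uniform integrability of the likelihood ratios extend the latter to every $(u,g)$. Finally, every subsequential limit of $(X_N,Y_N,m_N,m_N')$ has both of its last two coordinates equal to $m^*(X,Y)$. ∎

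Theorem 3 applies in particular to every sequence of exact minimax-risk strategies, including the admissible symmetric ones of [5]. The strategy found there for $N=4$ randomizes at states that are not symmetric. Whatever randomization is used for larger $N$, its effect on the allocation is $o(N)$ in probability at the parameter points (2.5).
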